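# The Memory Needed to Beat the Hinge Loss in Cost-Sensitive Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Scalable online classifiers bound their misclassification cost by the hinge loss of a linear comparator. This loss can exceed the comparator's true cost at margin $\gamma$ by a factor of $1/\gamma$. We show that, for deterministic learners, the gap is forced by small memory. In dimension $d$ at least polynomial in $1/\gamma$ and the cost ratio, the best competitive ratio attainable with $S=\tilde\Omega(d)$ bits is $\tilde\Theta(\min\{1/\gamma,\ 1+d/(S\gamma^2)\})$. For fixed costs, online gradient descent is optimal, including the leading constant, until the memory can hold about $1/\gamma$ weight vectors. A constant ratio takes about $1/\gamma^2$ vectors. The lower bound is unconditional and allows arbitrary predictors and unlimited computation. As an application, we show that a monotone Lipschitz surrogate supports a cost bound in near-linear memory exactly when it dominates a pair of hinge losses.

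**Index Terms**—Cost-sensitive classification; online learning; hinge loss; competitive ratio; memory lower bounds

## 1 Introduction

Online classifiers suit high-dimensional data streams because they keep a weight vector and discard the data. In tasks such as anomaly detection they are judged by a cost that weighs missed positives and false alarms differently. Wang, Zhao and Hoi [1] set out to optimize this cost directly with a scalable algorithm. Their cost-sensitive online gradient descent (CSOGD) is deterministic and stores one vector. Up to a sublinear term, its cost is at most a modified hinge loss of any linear classifier.

This guarantee compares two different quantities. The learner pays for mistakes, while the comparator pays for their distance from the decision boundary. If a classifier separates all but a fraction $\gamma$ of the stream with margin $\gamma$, the bound can already be vacuous. With unlimited resources, weighted majority comes within a constant factor of the comparator's true cost [2]. It is therefore natural to ask whether a scalable learner can do the same.

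We answer this question for deterministic learners, measuring scalability by memory. Up to logarithmic factors in the memory, and for fixed costs, the answer is as follows.

| Memory $S=kd$ bits | Optimal competitive ratio |
|---|---|
| $1\lesssim k\lesssim 1/\gamma$ | $(1+o(1))/\gamma$, attained by CSOGD |
| $1/\gamma\lesssim k\lesssim 1/\gamma^2$ | $\Theta(1/(k\gamma^2))$ |
| $k\gtrsim 1/\gamma^2$ | $\Theta(1)$ |

There are three contributions: (i) a lower bound for every deterministic learner, proved by planting a good comparator in a stream on which the learner is always wrong; (ii) an algorithm that matches this bound; and (iii) a characterization of the surrogate losses that can replace the two losses of [1].

Section 2 reviews earlier work. Section 3 gives the model and the algorithms, and Section 4 proves the bounds. Section 5 applies them to surrogate losses, and Section 6 concludes.

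## 2 Related Work and Background

The results touch three lines of research: cost-sensitive online learning, the limits of the hinge loss, and learning with bounded memory.

### 2.1 Cost-Sensitive Online Learning

The Perceptron with uneven margins [3], passive-aggressive learning [4] and CSOGD [1] keep one weight vector. Later work adds second-order information, in full or sketched form [5]. The guarantees of these methods are stated in terms of hinge-type losses.

### 2.2 Limits of the Hinge Loss

Ben-David et al. [6] showed that the ratio $\Theta(1/\gamma)$ is optimal for minimizing a convex loss over linear predictors. Polynomial-time batch algorithms improve it by a factor $\sqrt{\log(1/\gamma)}$ [7], [8]. Daniely, Linial and Shalev-Shwartz [9] proved that efficient kernel methods gain at most a polylogarithmic factor. For general polynomial-time learners, Daniely [10] ruled out ratios $2^{\log^{1-\nu}(1/\gamma)}$ under an average-case assumption.

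These are the closest earlier results. The lower bounds among them either restrict the form of the algorithm or are conditional and far from $1/\gamma$. Ours restricts memory and randomness instead, and gives the exact leading constant.

### 2.3 Learning with Bounded Memory

Memory lower bounds are known for parity learning [11], deterministic convex optimization [12] and deterministic prediction with expert advice [13]. Dagan, Kur and Shamir [14] showed that outputting a separator of an entire separable stream takes $\Omega(d^2)$ bits. This does not bound the competitive ratio, since the Perceptron makes finitely many mistakes on such streams. We know of no earlier trade-off between memory and competitive ratio for large-margin classification.

Our algorithm uses Frequent Directions [15] and the online PCA scheme of Boutsidis et al. [16]. Our lower bound combines the cut-and-paste principle of communication complexity with the coordinate-by-coordinate couplings of Marton [17] and Talagrand [18]. Lemma 3 is in the spirit of theorems on inner products between large sets [19], [20].

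## 3 Memory-Bounded Cost-Sensitive Classification

### 3.1 Problem Formulation

In round $t$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $\hat y_t\in\{\pm1\}$, and observes $y_t$. A mistake costs $c(y_t)$, where $c(+1)=c_p$, $c(-1)=c_n$ and $\rho=c_p/c_n\ge1$. For $\|w\|\le1$, define

$$cost=\sum_{t\le T}c(y_t)\,\mathrm I_{(\hat y_t\ne y_t)},\qquad cost_\gamma(w)=\sum_{t\le T}c(y_t)\,\mathrm I_{(y_t\,w\cdot x_t<\gamma)}.$$

An *$S$-bit learner* carries one of at most $2^S$ states from round to round. Its prediction is an arbitrary function of $t$, the state and $x_t$. Its next state is an arbitrary function of these and $y_t$. Computation within a round is unrestricted.

A learner is *$\alpha$-competitive* if $cost\le\alpha\,cost_\gamma(w)+o(T)$, uniformly over streams and over $\|w\|\le1$. The $o(T)$ term may depend on all other parameters. Let $\alpha^*(S)$ be the infimum of such $\alpha$ over $S$-bit learners.

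We always have $\alpha^*(S)\ge2$. To see this, repeat one unit vector $x$, contradict every prediction, and compare with the better of $w=\pm x$.

Throughout, $\gamma$ is small and $\Lambda=\log_2(4\rho/\gamma^4)$. The notation $\tilde\Theta$ and $\tilde\Omega$ hides powers of $\Lambda$. Matrix norms are operator norms unless marked otherwise.

### 3.2 Algorithms

We first record what one weight vector achieves. A *hinge pair* is a loss

$$h(z,+1)=\big(c_p-a(z-\theta)\big)_+,\qquad h(z,-1)=\big(c_n+b(z-\theta)\big)_+,$$

with $a,b>0$ and $\theta\in\mathbb R$. After scaling by $c_n$, the two losses of [1] are hinge pairs with $\theta=0$. The first has $a=b=c_n$, and the second has $a=c_p$, $b=c_n$. The following is the usual gradient descent analysis [21], with rounding.

**Proposition 1.** *Let $h$ be a hinge pair, $G=\max(a,b)$ and $0<\varepsilon\le BG$. Some learner with $O(d\log(2BG/\varepsilon))$ bits satisfies, for all $\|w\|\le B$,*

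$$cost\le\sum_t h(w\cdot x_t,y_t)+\varepsilon M+B^2G^2/(2\varepsilon),$$

*where $M$ is its number of mistakes. In particular, $O(d\Lambda)$ bits suffice for the ratio $1/\gamma+3$.*

**Proof.** Let $\eta=\varepsilon/G^2$ and $\delta=\varepsilon\eta/(4B)$. Start at $v=0$ and predict the sign of $v\cdot x-\theta$. After a mistake, take a gradient step of size $\eta$, project onto the ball of radius $B$, and round to a $\delta$-net of that ball. On a mistake $h(v\cdot x,y)\ge c(y)$, so convexity shows that the new vector $v'$ satisfies

$$\|v'-w\|^2\le\|v-w\|^2-2\eta\big(c(y)-h(w\cdot x,y)\big)+\eta^2G^2+4B\delta .$$

Summing over mistakes gives the bound.

For the last claim take $\theta=0$, $a=c_p$, $b=c_n$, $B=1/\gamma$ and $\varepsilon=\gamma c_n$. For $\|w\|\le1$, the comparator $w/\gamma$ gives $(1-\gamma)\,cost\le(1+1/\gamma)\,cost_\gamma(w)+O(1)$. □

To use more memory, we store up to $k$ directions that carry much of the energy of the mistakes. In their span we vote over clipped linear functions, so a distant error does limited harm. Outside their span no direction has much energy, and a linear update suffices.

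Normalize $c_p=1$. Let $\mathcal Q$ be a $\gamma/8$-net of the unit ball of $\mathbb R^k$, of size at most $(24/\gamma)^k$. Set

$$H=2\gamma+\frac{10}{k\gamma},\qquad m=k+\Big\lceil\frac{64(\ln|\mathcal Q|+3)^2}{\gamma^2}\Big\rceil,\qquad\mu=\frac{m+1}{k},$$

and let $\mathrm{clip}$ denote truncation to $[-H,H]$.

**Algorithm 1** Sketch and vote.

1. Start an epoch with an empty matrix $U$, a sketch $K=0$, a vector $v=0$, and gains $G(q)=0$ for $q\in\mathcal Q$.
2. On receiving $x$, put $e=x-UU^\top x$ and $f_q=\mathrm{clip}(q\cdot U^\top x)$, padding $U^\top x$ with zeros.
3. With $P(q)\propto\exp(G(q)/\sqrt m)$, predict the sign of $F=\sum_qP(q)f_q+v\cdot e/\sqrt m$.
4. After a mistake with label $y$ and cost $c$:
   - add $cyf_q$ to each $G(q)$, add $cye$ to $v$, and add $cee^\top$ to $K$;
   - if $K$ has rank $k+1$, subtract its least positive eigenvalue from all its positive eigenvalues;
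   - while $K$ has an eigenvalue at least $\mu$, append a corresponding unit eigenvector to $U$ and remove that component from $K$.
5. Start a new epoch once the mistakes of the current one cost at least $m$.

**Remark.** The algorithm enumerates $\mathcal Q$, so its running time is exponential in $k$. Its role is to show what a given amount of memory permits.

## 4 Theoretical Analysis of the Competitive Ratio

### 4.1 Upper Bound

**Lemma 1.** *Suppose the mistakes of a completed epoch cost $W$. For $\|w\|\le1$, let $E$ be the part of $cost_\gamma(w)$ incurred on those rounds. Then $W\le(8+40/(k\gamma^2))E$.*

**Proof.** Sums run over the mistakes of the epoch, and $m\le W<m+1$. The range of $K$ stays orthogonal to $U$, so $U$ has orthonormal columns.

At most $W$ is added to the trace of $K$. Hence fewer than $k$ vectors enter $U$. Each shrinking step lowers $k+1$ eigenvalues equally, so these steps together subtract a matrix of norm at most $W/(k+1)<\mu$. The removed components and the final $K$ have mutually orthogonal ranges and norms at most $\mu+1$. Therefore $r_t=y_t\,w\cdot e_t$ satisfies

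$$\sum c_tr_t^2\le2\mu+1\le5W/k.\tag{1}$$

The exponential weights bound [22] and the expansion of $\|v\|^2$ give, at the end of the epoch,

$$G(q)\le\sum c_ty_t\sum_{q'}P_t(q')f_{q',t}+\sqrt m\ln|\mathcal Q|+\frac W{2\sqrt m},$$

$$w\cdot v\le\frac{\sqrt m}2+\frac{\|v\|^2}{2\sqrt m}\le\sum\frac{c_ty_t\,v_t\cdot e_t}{\sqrt m}+\frac{\sqrt m}2+\frac W{2\sqrt m}.$$

Since $y_tF_t\le0$ on every mistake, adding these yields

$$G(q)+w\cdot v\le\sqrt m(\ln|\mathcal Q|+3)\le\gamma W/8.\tag{2}$$

Choose $q$ within $\gamma/8$ of $U^\top w$ for the final $U$, and put $o_t=y_t\,w\cdot(x_t-e_t)$. Then

$$G(q)+w\cdot v\ge\sum c_t\big(\mathrm{clip}(o_t)+r_t\big)-\gamma W/8.$$

We use $|r|\le H/2+r^2/(2H)$ and $H\ge2\gamma$. If $o_t+r_t\ge\gamma$, then $\mathrm{clip}(o_t)+r_t\ge\gamma-r_t^2/(2H)$, as one checks separately for $o_t\le H$ and $o_t>H$. On every other round the same bound holds after subtracting $2H$. By (1) and the choice of $H$,

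$$G(q)+w\cdot v\ge\gamma W-2HE-\gamma W/4-\gamma W/8.$$

Comparison with (2) gives $W\le4HE/\gamma$. □

**Theorem 1.** *Let $d\ge(\rho/\gamma)^{21}$ and $1\le k\le\lceil\gamma^{-2}\rceil$. Some learner with $O(kd\Lambda)$ bits satisfies, for all streams and all $\|w\|\le1$,*

$$cost\le\Big(8+\frac{160}{k\gamma^2}\Big)cost_\gamma(w)+c_p\,\mathrm{poly}(1/\gamma).$$

**Proof.** We run Algorithm 1 at margin $\gamma/2$ in finite precision. An epoch has at most $M=\rho(m+1)$ mistakes. Put $\delta=\gamma/(10M)$.

Keep an orthonormal frame $Q\in\mathbb R^{d\times(2k+1)}$ whose span contains $U$, $v$ and the range of $K$. Write a new instance as $x=Q\xi+\xi'x^\perp$, where $x^\perp$ is a unit vector orthogonal to $Q$. Round $(\xi,\xi')$ toward zero on a grid, moving $x$ by at most $\delta$.

Predictions and updates can now be computed in the coordinates of $[Q,x^\perp]$. Apart from the current rounded coordinates, they depend only on the list of triples $(\xi,\xi',y)$ of the epoch's mistakes. We store this list and $Q$. The list takes $O(Mk\Lambda)=O(kd\Lambda)$ bits.

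After each update, replace $Q$ by a frame $Q'$ from a fixed $\delta$-net of frames. The net has size at most $(3/\delta)^{(2k+1)d}$, so $Q'$ also takes $O(kd\Lambda)$ bits. The matrix

$$A=Q'Q^\top+(I-Q'Q'^\top)(I-QQ^\top)$$

satisfies $\|A-I\|\le2\delta$, $AQ=Q'$ and $A^\top AQ=Q$. Its orthogonal polar factor $O$ therefore has $OQ=Q'$ and $\|O-I\|\le4\delta$.

Thus rounding the frame amounts to rotating the epoch's earlier examples by $O$, which changes none of the predictions. By induction, a completed epoch is an exact epoch on examples within $(4M+1)\delta\le\gamma/2$ of the true ones. A perturbed example with margin below $\gamma/2$ has true margin below $\gamma$. Apply Lemma 1 at margin $\gamma/2$ and sum over epochs. The unfinished epoch costs less than $m$. □

### 4.2 Planting a Comparator

The lower bound starts from random instances whose labels contradict the learner. We then replace blocks of instances by others that lead between the same states, until a comparator has prescribed margins. The learner's memory obstructs this in a few directions per block. We pass the resulting error to a block twice as long and correct it there, using fresh coordinates.

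Fix $\tau\in(0,1/10]$ and integers $n,L\ge1$. Let $N=2^Ln$ be sufficiently large in terms of $\tau$. Assume $S\ge d\ge N^5$, take any $\Gamma\ge\log_2(2N)$, and set

$$p=\Big\lfloor\frac d{L+1}\Big\rfloor,\qquad\kappa=\frac{16\Gamma^2S}{\tau^2d},\qquad\lambda=\frac{\tau}{6\Gamma^2}.\tag{3}$$

Call a symmetric matrix $R$ *thin* if $0\preceq R\preceq I$ and $\operatorname{tr}R\le\kappa$. For each order $n'\le N$, fix a $1/N$-net of the thin matrices, of size at most $(3N)^{n'^2}$.

Write $D(X)$ for the relative entropy of the law of $X$ with respect to the standard Gaussian. We use three known inequalities.

- **Transport [18].** If $X$ is real and $\Psi$ is the increasing map for which $\Psi(X)$ is standard normal, then $\mathbb E(\Psi(X)-X)^2\le2D(X)$.
- **Gaussian concentration [23].** A $\sigma$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr(|f-\mathbb Ef|>u)\le2e^{-u^2/(2\sigma^2)}$.
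- **Vector Bernstein [24].** If independent centered vectors have $\|\xi_i\|\le\lambda$ and $\sum\mathbb E\|\xi_i\|^2\le V$, then $\Pr(\|\sum\xi_i\|\ge u)\le2\exp(-u^2/(2V+2\lambda u/3))$.

**Lemma 2.** *Let $X$ be a random vector with $D(X)<\infty$. There is a subspace $F$ with $\dim F\le2D(X)/\tau^2$ and the following property. For every $b\perp F$ with $\|b\|<1-\tau$, some coupling of $X$ with a standard normal scalar $\omega$ has $\mathbb E[\omega X]=b$.*

**Proof.** Let $X_F$ denote the projection of $X$ onto $F$. Choose $F$ of largest dimension subject to $D(X_F)\ge(\tau^2/2)\dim F$. The dimension bound follows from $D(X_F)\le D(X)$.

Let $u\perp F$ be a unit vector. By maximality and the chain rule, the conditional law of $u\cdot X$ given $X_F$ has average relative entropy at most $\tau^2/2$. Apply the transport inequality conditionally on $X_F$. It gives a standard normal $\omega$, independent of $X_F$, with $\mathbb E(\omega-u\cdot X)^2\le\tau^2$. Hence $\mathbb E[\omega X]\perp F$ and $u\cdot\mathbb E[\omega X]\ge1-\tau$.

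The attainable vectors in $F^\perp$ form a convex set, because couplings can be mixed. The set contains $0$, and its support function is at least $1-\tau$ in every unit direction. It therefore contains the open ball of that radius. □

A *letter* is a point $z\in N^{-1}\mathbb Z^p$ with $\|z\|\le(1+\tau)\sqrt p$ and $\|z\|_\infty\le\ln p$. Its *weight* is the standard Gaussian measure of its cell, the cube of side $1/N$ centered at $z$. The letters have total weight between $1/2$ and $1$. Arrays of letters carry the product weight.

**Lemma 3.** *Let $\mathcal A$ be a set of $n'\times p$ matrices whose rows are letters, with $n'\le N$ and weight at least $e^{-2\Gamma S}$. There is a thin $R$ in the net such that, for every $b$ with $\|b\|<1-\tau$, a standard Gaussian $\omega\in\mathbb R^p$ satisfies*

$$\Pr\Big(\min_{Z\in\mathcal A}\big\|Z\omega/p-(I-R)b\big\|_\infty>5/N\Big)\le N^{-3}.$$

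**Proof.** Let $X$ be a Gaussian matrix conditioned to round into $\mathcal A$, with columns $X_1,\dots,X_p$. Then $D(X)\le2\Gamma S$.

Apply Lemma 2 to the law of $X_i$ given the earlier columns, and let $\Pi_i$ project onto the resulting subspace. This law depends only on the cells of the earlier columns, so only finitely many choices are involved. Put $\bar\Pi=p^{-1}\sum_i\Pi_i$. By the chain rule and $p\ge d/(2\Gamma)$,

$$\mathbb E\operatorname{tr}\bar\Pi\le\frac{4\Gamma S}{\tau^2p}\le\kappa/2.$$

Thus $\bar\Pi$ is thin with probability at least $1/2$. Some $R$ in the net then has $\|\bar\Pi-R\|\le1/N$ with probability at least $q=\frac12(3N)^{-N^2}$. This choice does not involve $b$.

Given $b$, generate the pairs $(X_i,\omega_i)$ in order. At step $i$, use the coupling of Lemma 2 for which $\omega_iX_i$ has conditional mean $(I-\Pi_i)b$. Then $X$ keeps its law. Each $\omega_i$ is standard normal given the past, so $\omega$ is standard Gaussian.

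Every entry of $\omega_iX_i$ is at most $2|\omega_i|\ln p$ in absolute value. Azuma's inequality for conditionally sub-Gaussian increments gives

$$\Pr\big(\|X\omega/p-(I-\bar\Pi)b\|_\infty>1/N\big)\le2N\exp\Big(-\Omega\Big(\frac p{N^2\ln^2p}\Big)\Big).$$

Since $p\ge N^5/(2\log_2(2N))$, this is below $q/4$. So is $\Pr(\|\omega\|>2\sqrt p)$. When $\|\omega\|\le2\sqrt p$, rounding $X$ changes each entry of $X\omega/p$ by at most $1/N$.

Let $f(\omega)$ be the minimum in the statement. We have shown that $\Pr(f\le3/N)\ge q/2$. The function $f$ is $2/\sqrt p$-Lipschitz, so

$$\Pr(|f-\mathbb Ef|>1/N)\le2e^{-p/(8N^2)}<\min(q/2,N^{-3}).$$

It follows that $\mathbb Ef\le4/N$, and then that $\Pr(f>5/N)\le N^{-3}$. □

We now build instances from $L+1$ letters each. Let $r_0=1-\tau$ and $r_1=\dots=r_L=\tau/L$. For letters $z^0,\dots,z^L$ and independent standard Gaussians $\omega^0,\dots,\omega^L\in\mathbb R^p$, set

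$$x(z)=\frac{(\sqrt{r_j}\,z^j)_{j=0}^L}{(1+\tau)\sqrt p},\qquad w=\frac{(\sqrt{r_j}\,\omega^j)_{j=0}^L}{(1+\tau)\sqrt p},\tag{4}$$

padded with zeros. Then $\|x(z)\|\le1$. Also $\|w\|\le1$ except with probability at most $N^{-3}$, and in that case we replace $w$ by $0$.

Consider a *stretch* of $N$ rounds. For $0\le j\le L$, divide it into consecutive *blocks of level $j$*, of length $2^jn$. Blocks of level $0$ are *leaves*. Given labels $y_t$, a *run* from state $s$ to state $s'$ over a block is an array $(z_t^j)$ such that the examples $(y_t\,x(z_t),y_t)$ take the learner from $s$ to $s'$ with a mistake in every round. For a block $J$ of level $j$, let $Z_J$ be the matrix with rows $z_t^j$, $t\in J$.

**Lemma 4.** *Let an $S$-bit learner begin a stretch in state $s$. There are labels $y$, a state $s'$, and thin matrices $R_J$ for all blocks $J$, with the following property. For any vectors $b_J\in\mathbb R^J$ of norm below $1-\tau$, with probability at least $1-2N^{-2}$ some run from $s$ to $s'$ satisfies*

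$$\big\|Z_J\,\omega^j/p-(I-R_J)b_J\big\|_\infty\le5/N\quad\text{for every level $j$ and every block $J$ of level $j$.}\tag{5}$$

**Proof.** Present the instances $x(z_t)$ and contradict every prediction. Each array determines a label sequence and a final state. Some pair $(y,s')$ collects weight at least $2^{-S-N(L+2)}\ge e^{-2S}$. Multiplying the letters of round $t$ by $y_t$ preserves weight. So the runs from $s$ to $s'$ with labels $y$ have weight at least $e^{-2S}$. Fix these labels.

Take a block $J_*$ of level $j$. Fix its two end states and its letters at levels above $j$. Call the set of all completions to a run a *$j$-fiber*. We prove the following claim by induction on $j$.

*If a $j$-fiber has weight at least $e^{-2(L-j+1)S}$, there are net matrices $R_J$, for $J\subseteq J_*$, such that for any targets the fiber contains an array satisfying (5) on all these blocks. The failure probability over $\omega^0,\dots,\omega^j$ is at most $N^{-3}$ times the number of these blocks.*

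The case $j=0$ is Lemma 3, and the case $j=L$ proves the lemma.

For $j\ge1$, fix the state at the midpoint of $J_*$ that retains the most weight. The retained weight $\nu$ satisfies $\nu/2\ge e^{-2(L-j+1)S-S}$.

Once $Z_{J_*}$ is fixed too, the remaining arrays form the product of two $(j-1)$-fibers. All weights are at most $1$. Hence the matrices $Z_{J_*}$ for which this product has weight at least $\nu/2$ themselves have total weight at least $\nu/2$. For each of them both fibers satisfy the induction hypothesis, which supplies matrices for all proper sub-blocks of $J_*$.

The squared lengths of these sub-blocks sum to at most $N^2$. So there are at most $(3N)^{N^2}\le e^S$ possible families of matrices. One family is therefore shared by a set $\mathcal A$ of matrices $Z_{J_*}$ of weight at least

$$e^{-2(L-j+2)S}\ge e^{-2\Gamma S}.$$

Keep this family, and obtain $R_{J_*}$ by applying Lemma 3 to $\mathcal A$.

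Given the targets, use $\omega^j$ to select $Z_{J_*}\in\mathcal A$ satisfying (5). The selection is independent of $\omega^0,\dots,\omega^{j-1}$, so the induction hypothesis applies to its two fibers. The two resulting runs meet at the fixed midpoint state and can be concatenated. A union bound completes the induction. □

The next lemma says that any centered pattern of margins with small enough variance can be planted.

**Lemma 5.** *Take $y$, $s'$ and $R_J$ from Lemma 4. Let $a\in\mathbb R^N$ be a random vector, independent of the $\omega^j$. Suppose its restrictions $a_J$ to the leaves are independent and satisfy*

$$\mathbb Ea_J=0,\qquad\mathbb Ea_Ja_J^\top\preceq\frac{\lambda^2}\kappa I,\qquad\|a_J\|\le1-4\tau,\qquad\|R_Ja_J\|\le\lambda.\tag{6}$$

*With probability at least $1-2/N$, some run from $s$ to $s'$ has a margin vector $(y_t\,w\cdot x_t)_{t\le N}$ within Euclidean distance $1$ of $a$.*

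**Proof.** Put $v_J=a_J$ on leaves. For a block $J$ with halves $J'$ and $J''$, put

$$v_J=(R_{J'}v_{J'},\,R_{J''}v_{J''}).$$

Thin matrices are contractions with squared Frobenius norm at most $\kappa$. For a non-leaf $J$, the linear map $a\mapsto v_J$ therefore has squared Frobenius norm at most $2\kappa$. This gives $\mathbb E\|v_J\|^2\le2\lambda^2$, however long $J$ is.

Moreover, $v_J$ is a sum of independent centered vectors of norm at most $\lambda$, one for each leaf in $J$. Vector Bernstein gives $\Pr(\|v_J\|\ge3\Gamma\lambda)\le2e^{-3\Gamma}$. So with probability at least $1-1/N$, all non-leaf blocks have

$$\|v_J\|\le3\Gamma\lambda\le\tau/(2L).$$

Fix such an $a$, and set $b_J=(1+\tau)^2v_J/r_j$ on level $j$. The norm of $b_J$ is at most $(1+\tau)^2(1-4\tau)/(1-\tau)$ on leaves and at most $(1+\tau)^2/2$ elsewhere. Both numbers are below $1-\tau$.

By (4), (5) and $\sum_jr_j=1$, except with probability at most $1/N$ there is a run with

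$$\Big|y_t\,w\cdot x_t-\sum_{J\ni t}\big((I-R_J)v_J\big)_t\Big|\le5/N\quad\text{for all }t.$$

The sum telescopes to $a_t-(R_{J_*}v_{J_*})_t$, where $J_*$ is the whole stretch. The distance from $a$ is thus at most $\tau/2+5/\sqrt N\le1$. □

Starting from the initial state, apply Lemma 4 to consecutive stretches. This fixes all labels and all states between stretches, without reference to $w$. Any choice of one run per stretch then gives a stream on which the learner errs in every round. The same $w$ can therefore serve for arbitrarily many stretches.

### 4.3 Lower Bound

**Theorem 2.** *For each $\tau\in(0,1/10]$ there is $c_\tau>0$ such that, for all sufficiently small $\gamma$, all $\rho\ge1$ and all $S\ge d\ge(\rho/\gamma)^{21}$,*

$$\alpha^*(S)\ge\min\Big\{\frac{1-9\tau}\gamma,\ \frac{c_\tau\,d}{\rho S\gamma^2\Lambda^6}\Big\}\quad\text{and}\quad\alpha^*(S)\ge c_\tau\min\Big\{\frac1{\gamma\Lambda^2},\ \frac d{S\gamma^2\Lambda^6}\Big\}.$$

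**Proof.** Use (3) with $\Gamma=\Lambda$, and put $g=(1+\tau)\gamma$. Consider the two choices

$$\text{(A)}\ \ \beta=\min\Big\{1-5\tau,\frac{\tau^2\lambda^2}{16\rho\kappa g}\Big\},\qquad\text{(B)}\ \ \beta=\min\Big\{\frac\lambda2,\frac{\lambda^2}{\kappa g}\Big\}.$$

Since $\lambda^2/\kappa=\tau^4d/(576\,S\Lambda^6)$, it suffices to prove in each case that

$$\alpha^*(S)\ge\frac{\beta}{(1+4\tau)\gamma}.\tag{7}$$

If $\beta<2g$, this follows from $\alpha^*\ge2$. Otherwise take $n=\lfloor\beta/(2g)\rfloor\ge\beta/(4g)$, and choose $L$ with $\rho/\gamma^4\le N<2\rho/\gamma^4$. Then $d\ge N^5$ and $\Gamma\ge\log_2(2N)$.

*The pattern.* For $t$ in a leaf $J$, let $\mathbf e_t$ be the coordinate vector and put

$$\ell_t=\|R_J\mathbf e_t\|,\qquad\beta_t=\min\{\beta,\lambda/(2\ell_t)\},\qquad\pi_t=g/\beta_t.$$

Thinness gives $\ell_t\le1$ and $\sum_{t\in J}\ell_t^2\le\kappa$. We claim that for any numbers $c_t\in[c_n,c_p]$,

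$$\sum_{t\in J}c_t\pi_t\le(1+\tau)\frac g\beta\sum_{t\in J}c_t.\tag{8}$$

In case (B), $\beta_t=\beta$ and there is nothing to prove. In case (A), use $\pi_t\le g/\beta+2g\ell_t/\lambda$ and

$$\sum c_t\ell_t\le\Big(\kappa\sum c_t^2\Big)^{1/2}\le\sqrt{\frac{\rho\kappa}n}\sum c_t\le\frac{\tau\lambda}{2\beta}\sum c_t.$$

With equal $c_t$, (8) gives $\sum_{t\in J}\pi_t\le1$. Independently in each leaf, mark at most one round, choosing $t$ with probability $\pi_t$. Let $\xi=\beta_t\mathbf e_t$ if $t$ is marked, and $\xi=0$ if no round is marked. Set

$$a_J=\mathbb E\xi-\xi=g\mathbf 1-\xi.$$

The covariance of $a_J$ is at most $\mathbb E\xi\xi^\top\preceq g\beta I\preceq(\lambda^2/\kappa)I$. Since $\|R_J\xi\|\le\lambda/2$, we have $\|R_Ja_J\|\le\lambda$. Finally, $\|a_J\|\le\beta+g\sqrt n\le\beta+\sqrt g\le1-4\tau$. Thus (6) holds.

*The costs.* The learner pays $W=\sum c(y_t)\ge Nc_n$ on the stretch. A margin vector within distance $1$ of $a$ falls below $\gamma$ on at most $(\tau\gamma)^{-2}$ unmarked rounds.

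For each $w$, choose the run from $s$ to $s'$ with the least $cost_\gamma(w)$. By Lemma 5 and (8), the expectation of this cost is at most

$$(1+\tau)^2\frac\gamma\beta W+\frac{c_p}{(\tau\gamma)^2}+\frac{2W}N\le(1+4\tau)\frac\gamma\beta W.$$

Summing over any number of stretches, we find a $w$ and a stream with

$$cost_\gamma(w)\le(1+4\tau)\frac\gamma\beta\,cost\qquad\text{and}\qquad cost\ge c_nT.$$

Letting $T\to\infty$ proves (7). □

Proposition 1, Theorems 1 and 2, and the bound $\alpha^*\ge2$ give the main result.

**Corollary 1.** *Let $d\ge(\rho/\gamma)^{21}$ and $S\ge Cd\Lambda$, for a suitable absolute constant $C$. Then*

$$\alpha^*(S)=\tilde\Theta\Big(\min\Big\{\frac1\gamma,\ 1+\frac d{S\gamma^2}\Big\}\Big).$$

*If also $S=o\big(d/(\rho\gamma\Lambda^6)\big)$ as $\gamma\to0$, then $\alpha^*(S)=(1+o(1))/\gamma$.*

**Remark.** The lower bound also covers the weighted sum $\eta_p\cdot sensitivity+\eta_n\cdot specificity$ of [1], even when the learner is told the class counts $T_p,T_n\ge N$. Take $c_p=\eta_p/T_p$ and $c_n=\eta_n/T_n$, swapping the classes if needed. Suppose that $S$ is small enough for $\beta=1-5\tau$ in case (A).

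Use as many whole stretches as the counts allow, and fill the remaining rounds with examples $(yw/\|w\|,y)$. The learner's sensitivity or specificity is then at most $N/\min(T_p,T_n)$. The weighted sum of $w$ is at least $1-\gamma/(1-9\tau)$.

## 5 Application to the Choice of Surrogate Loss

Wang, Zhao and Hoi proposed two modified hinge losses. We now determine which other losses could take their place.

Fix the costs. A *surrogate* is a nonnegative function $\varphi(z,y)$ that is Lipschitz in $z$, nonincreasing for $y=+1$ and nondecreasing for $y=-1$. We assume $\inf_z\varphi(z,y)<c(y)$ for both labels, since otherwise a constant prediction already has cost at most the surrogate loss.

**Theorem 3.** *Let $\varphi$ be a surrogate.*

*(i) If $\varphi$ dominates a hinge pair, then for every $\varepsilon>0$ and all large $B$, some learner with $O(d\log B)$ bits satisfies*

$$cost\le\sum_t\varphi(u\cdot x_t,y_t)+\varepsilon T+O(B^2)\quad\text{for all }\|u\|\le B.$$

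*(ii) Otherwise there are $\varepsilon,c'>0$ such that the following holds for all large $B$ and all $d\ge B^{16}$. For every learner with at most $c'dB^2/\log^6B$ bits, there are arbitrarily long streams and vectors $\|u\|\le B$ with*

$$cost\ge\sum_t\varphi(u\cdot x_t,y_t)+\varepsilon T.$$

**Proof.** Part (i) follows from Proposition 1.

For (ii), let $\check\varphi_\pm$ be the convex envelopes of $\varphi(\cdot,\pm1)$. They inherit the monotonicity of $\varphi$. The sets $\{\check\varphi_+<c_p\}$ and $\{\check\varphi_-<c_n\}$ are open and nonempty. If they were disjoint, some $\theta$ would lie in neither. The supporting lines of the envelopes at $\theta$ would then show that $\varphi$ dominates a hinge pair.

Hence some $\theta$ lies in both sets. So there are $\varepsilon>0$ and finitely supported random variables $\zeta_y$ with

$$\mathbb E\zeta_y=\theta,\qquad\mathbb E\varphi(\zeta_y,y)\le c(y)-2\varepsilon\qquad(y=\pm1).$$

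Feeding the learner $(x,1)/\sqrt2$ turns it into a learner in dimension $d-1$. For $w$ as in (4), the vector $u=(Bw/\sqrt2,\sqrt2\,\theta)$ has norm at most $B$ and score $\theta+(B/2)\,w\cdot x$.

Apply Lemma 5 with $\tau=1/10$, $n=1$, $B^3\le N<2B^3$ and $\Gamma=\log_2(2N)$. We may assume $S\ge d$ by adding unused states. Take

$$a_t=2y_t(\zeta_t-\theta)/B,$$

where the $\zeta_t$ are independent copies of $\zeta_{y_t}$. Since $|a_t|=O(1/B)$, condition (6) holds when $c'$ is small enough.

With probability at least $1-2/N$, some run has its score vector within distance $B/2$ of $(\zeta_t)$. On every run the surrogate loss per round is $O(B)$. By the Lipschitz property, the least surrogate loss of a run has expectation at most

$$\sum_{t\le N}c(y_t)-2\varepsilon N+O(B\sqrt N)\le\sum_{t\le N}c(y_t)-\varepsilon N.$$

Summing over consecutive stretches completes the proof. □

**Remark.** No hinge pair lies below a different one. Indeed, comparing them at $\theta$ forces equal thresholds, and then equal slopes. Thus neither loss of [1] can be lowered anywhere, within this class of surrogates, by a deterministic learner with near-linear memory.

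The threshold $dB^2$ is tight up to logarithms. The ramp loss $168\,c(y)\min\{1,(2-yz)_+\}$ dominates no hinge pair. Yet for large $d$, Theorem 1 with $\gamma=1/B$ and $k=\lceil B^2\rceil$ competes with it using $O(dB^2\log B)$ bits.

## 6 Conclusion

We determined, up to logarithmic factors, how the memory of a deterministic online classifier limits its cost relative to the best large-margin linear classifier. One weight vector does essentially as well as $1/\gamma$ vectors. Beyond that point the ratio falls in inverse proportion to memory, and it becomes constant near $1/\gamma^2$ vectors. Hinge pairs are exactly the minimal surrogates available in near-linear memory.

The lower bound uses determinism. A learner with private coins, facing a stream fixed in advance, can reduce the dimension by random projection, and we make no claim about such learners. We did not optimize the required dimension or the logarithmic factors. It also remains open whether the factor $\rho$ can be removed from the memory range in which the leading constant is exact.

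## References

[1] J. Wang, P. Zhao, and S. C. H. Hoi, "Cost-sensitive online classification," *IEEE Trans. Knowl. Data Eng.*, vol. 26, no. 10, 2014.

[2] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, 1994.

[3] Y. Li, H. Zaragoza, R. Herbrich, J. Shawe-Taylor, and J. S. Kandola, "The perceptron algorithm with uneven margins," in *Proc. ICML*, 2002.

[4] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online passive-aggressive algorithms," *J. Mach. Learn. Res.*, vol. 7, 2006.

[5] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, and J. Huang, "Adaptive cost-sensitive online classification," arXiv:1804.02246, 2018.

[6] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," in *Proc. ICML*, 2012.

[7] P. M. Long and R. A. Servedio, "Learning large-margin halfspaces with more malicious noise," in *Proc. NIPS*, 2011.

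[8] A. Birnbaum and S. Shalev-Shwartz, "Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs," in *Proc. NIPS*, 2012.

[9] A. Daniely, N. Linial, and S. Shalev-Shwartz, "The complexity of learning halfspaces using generalized linear methods," in *Proc. COLT*, 2014.

[10] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. STOC*, 2016.

[11] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[12] M. Blanchard, J. Zhang, and P. Jaillet, "Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal," in *Proc. COLT*, 2023.

[13] D. P. Woodruff, F. Zhang, and S. Zhou, "On robust streaming for learning with experts: Algorithms and lower bounds," in *Proc. NeurIPS*, 2023.

[14] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

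[15] E. Liberty, "Simple and deterministic matrix sketching," in *Proc. KDD*, 2013.

[16] C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty, "Online principal components analysis," in *Proc. SODA*, 2015.

[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] P. Frankl and V. Rödl, "Forbidden intersections," *Trans. Amer. Math. Soc.*, vol. 300, 1987.

[20] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[22] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

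[24] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
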